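# Tardos-Type Variable Fixing in Subcubic Time for Well-Conditioned LP with Real Costs or a Real Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tardos's method for linear programming (LP), and Mizuno's simplex version of it, solve up to $n$ artificial problems one after another. We give an interior algorithm that does all the variable fixing in a single run. Let $A$ be a real matrix with $n$ columns whose circuit imbalance is at most a known number $\kappa$. For any real $b$, we find an exact solution of $Ax=b,\ x\ge0$, or decide that none exists, in $\tilde O(n^{2.41}\log(n\kappa))$ expected arithmetic operations. Earlier bounds are at least cubic when the number of rows is proportional to $n$.

A totally unimodular LP is solved in $\tilde O(n^{2.41}\log(nU))$ expected operations if either its cost vector or its right-hand side is integral and bounded by $U$, the other being arbitrary. A similar bound, logarithmic in the Kitahara–Mizuno ratio, holds for polytopes containing a positive point, and hence for discounted Markov decision problems. These bounds do not cover totally unimodular problems in which both vectors are arbitrary.

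**Keywords:** Linear programming, Variable fixing, Totally unimodular, Circuit imbalance, Markov decision problem.

## 1 Introduction

Mizuno [16] solves the LP problem

$$\min\ c^Tx\quad\text{subject to}\quad Ax=b,\ x\ge 0 \tag{1}$$

and its dual

$$\max\ b^Ty\quad\text{subject to}\quad A^Ty+z=c,\ z\ge 0 \tag{2}$$

by placing the simplex method inside the basic algorithm of Tardos [20]. Here $A\in\mathbb R^{m\times n}$ has rank $m<n$. Each round solves a problem with rounded costs and fixes at least one variable. The bound for one round is then multiplied by $n$. Mizuno remarks that a round can start from the basis left by the previous one, but his bound gains nothing from this.

The same multiplication occurs in faster exact algorithms. Dadush, Natura and Végh [8] need $O(m)$ calls to an approximate solver for feasibility and $O(mn)$ calls for optimization; see also [10, Section 8]. With the solver of [2] and $m=\Theta(n)$, even feasibility costs about $n^{3.38}$ operations. No improvement in matrix multiplication would take this below $n^3$.

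Strongly polynomial algorithms for general LP have recently been announced, but with very large exponents [23]. Subcubic bounds for real data are known for special network problems [9, 12]. In this paper we avoid the multiplication for general matrices, provided that only one of $b$ and $c$ is arbitrary.

An *elementary vector* of $A$ is a nonzero vector of minimal support in $\ker A$. The *circuit imbalance* of $A$ is the largest ratio between the absolute values of two nonzero entries of an elementary vector. If $A$ is integral with subdeterminants at most $\Delta$ in absolute value, its imbalance is at most $\Delta$ [11]. We prove the following results, in which $\kappa,\Delta,U,\delta,\gamma$ are assumed to be known.

1. If $A$ has imbalance at most $\kappa$, the system $Ax=b,\ x\ge0$ is solved exactly, for any real $b$, in $\tilde O(n^{2.41}\log(n\kappa))$ expected operations (Theorem 3).

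2. Let $A$ be integral with subdeterminants at most $\Delta$. Let one of $b,c$ be integral with entries at most $U$ in absolute value, and let the other be real. Then (1) and (2) are solved in $\tilde O(n^{2.41}\log(n\Delta U))$ expected operations (Corollary 2).

3. Let $A,b,c$ be real. Suppose that the feasible region is bounded, contains a positive point, and has all positive entries of its vertices in $[\delta,\gamma]$. Then (1) is solved in $\tilde O(n^{2.41}\log(n\gamma/\delta))$ operations with high probability, and in $\tilde O(n^{2.53}\log(n\gamma/\delta))$ operations deterministically (Theorem 2).

The ratio $\gamma/\delta$ is that of Kitahara and Mizuno [15], whose simplex bound grows at least linearly with it. Chubanov [7] obtains logarithmic dependence on ratios of this kind, with a larger polynomial factor. For Markov decision problems with $n$ state–action pairs and discount factor $\alpha$, the third result gives $\tilde O(n^{2.41}\log\frac{n}{1-\alpha})$ operations. The interior-point bound of Ye [21] is $O(n^4\log\frac{n}{1-\alpha})$ for a bounded number of actions per state.

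The algorithm follows approximate centers of shrinking level sets, as in Renegar's method [18]. It updates its scaling one coordinate at a time, as Karmarkar [14] does. Carrying one potential through a sequence of problems is an idea also used by Jiang [13] and by van den Brand, Liu and Sidford [4]. The main step here is Section 3, which shows that a nearly linear number of single-coordinate updates suffices, however many scales the cost vector has. Known data structures then give the running time.

We count arithmetic operations and comparisons on real numbers. In a bound $\tilde O(n^k\Lambda)$, the tilde hides a fixed power of $\log(n\Lambda)$. Linear systems, ranks and orthogonal projections are computed in $O(n^{2.38})$ operations.

## 2 An algorithm

Call (1) *boxed* if its variables come in pairs $\{i,i'\}$ and its constraints include an equation $x_i+x_{i'}=g_i$ for each pair. In Sections 2–4, we assume that (1) is boxed and put $\Gamma=\max g_i$. We are given $\varepsilon>0$ such that some feasible solution $x^\circ$ has all entries at least $\varepsilon$. The point $x^\circ$ need not be known.

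Let $\Lambda=\lceil\log_2(6n\Gamma/\varepsilon)\rceil$. For a positive integer $H$, define

$$\theta=\frac1{24H^2(2H+8)^2},\qquad \beta=(2H+8)\theta .$$

We take the least $H$ such that

$$2^H>122H^2n\Lambda/\theta^2. \tag{3}$$

Then $H=O(\log(n\Lambda))$, $2\beta^2\le\theta$ and $\beta\le1/(240H^2)$.

The algorithm keeps a positive vector $a$, called the *anchor*. Put

$$\rho_i(u)=\frac{u_i}{a_i}-1,\qquad Q(u)=\sum_i\Big(\tfrac12\rho_i(u)^2-\rho_i(u)\Big).$$

Up to a constant, $Q$ is the quadratic Taylor polynomial of $-\sum_i\ln u_i$ at $a$. The current point $x$ is always the minimizer of $Q$ on a convex set $S$, which has no sign constraints. We write $\rho=\rho(x)$.

Let $x^0$ be the center of the box, so that $x^0_i=x^0_{i'}=g_i/2$. The set $S$ is defined by an affine space $L$, an affine function $f$ and a level $v$.

- In Phase 1, $L=\{u\mid Au=b+\tau(Ax^0-b)\text{ for some }\tau\}$, the value $f(u)$ is this $\tau$, and $S=\{u\in L\mid 0\le f(u)\le v\}$.
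- In Phase 2, there is a set $F$ of fixed variables, $L=\{u\mid Au=b,\ u_F=x_F\}$, $f(u)=c^Tu$, and $S=\{u\in L\mid f(u)\le v\}$.

Let $x(\lambda)$ be the minimizer of $Q+\lambda f$ on $L$. It is an affine function of $\lambda$.

**Algorithm**

**Step 0:** Set $a=x=x^0$ and $F=\emptyset$. If $Ax^0=b$, start in Phase 2 with $v=c^Tx^0$. Otherwise start in Phase 1 with $v=1$.

**Step 1:** Choose $i$ with $|\rho_i|\ge\|\rho\|_\infty-\theta$. If $|\rho_i|<3\theta$, go to Step 2. Otherwise *reset* $i$: multiply $a_i$ by an integer power of $1+\theta$ so that $|x_i/a_i-1|\le\theta$, and replace $x$ by the minimizer of the new $Q$ on $S$. Repeat Step 1.

**Step 2:** If the phase is 1 and $f(x)=0$, pass to Phase 2 with $v=c^Tx$. If the phase is now 2, add to $F$ every $i$ with $a_i\le\varepsilon/2$, and stop if $f$ is constant on $L$.

**Step 3:** Write $x=x(\lambda)$ with $\lambda\ge0$. *Advance*: increase $\lambda$ until $\rho$ has changed by $\theta$ in the maximum norm or, in Phase 1, until $f=0$ if that happens first. Set $x=x(\lambda)$ and $v=f(x)$. Go to Step 1.

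The point $x$ does remain the minimizer of $Q$ on $S$. At Step 0 the gradient of $Q$ has equal entries on each pair, so it is orthogonal to all directions in $L$. Step 2 replaces $S$ by a subset containing $x$. At Step 3, $\lambda$ is the multiplier of the constraint $f\le v$, and the new point satisfies the optimality conditions for the new level. Note that $S$ never grows, and that a reset does not change $S$.

A variable is fixed at its current value, which is at most $\varepsilon$. It is not set to zero until the algorithm has stopped. Thus fixing does not disturb the current point.

**Lemma 1** *Suppose that $\|\rho\|_\infty\le\beta$, and let $w_i=1-\rho_i^2$. Then every $u\in S$ satisfies*

$$\sum_i w_i\Big(1-\frac{u_i}{x_i}\Big)\ge0. \tag{4}$$

*If also $u\ge0$, then $u\le2nx$.*

**Proof:** We have $x>0$ and $x_i\,\partial_iQ(x)=(1+\rho_i)(\rho_i-1)=-w_i$. So (4) is the optimality condition $\nabla Q(x)^T(u-x)\ge0$. The last claim follows from $1/2\le w_i\le1$. ■

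An *iteration* is a reset or an advance.

**Lemma 2** *An iteration starting with $\|\rho\|_\infty\le\beta$ increases $\|\rho\|_\infty$ by at most $\theta$. If it is an advance, it ends with $\|\rho\|_\infty\le5\theta$. If it is a reset of $i$, it ends with $|\rho_i|\le2\theta$.*

**Proof:** An advance starts with $\|\rho\|_\infty<4\theta$ and changes each entry by at most $\theta$.

For a reset, denote the new objects by $a',Q',x'$, and let $D^2=\sum_j((x'_j-x_j)/a'_j)^2$. The optimality conditions for $x$ and $x'$ give

$$D^2=(\nabla Q'(x')-\nabla Q'(x))^T(x'-x)\le(\nabla Q(x)-\nabla Q'(x))^T(x'-x).$$

The two gradients on the right differ only in entry $i$, and there by at most $\beta^2/x_i$. Hence $D\le\beta^2a'_i/x_i\le2\beta^2\le\theta$, which proves the remaining claims. ■

## 3 The number of iterations

Each reset moves all the coordinates, and so may cause further resets. In this section we show that such cascades die out.

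Superscript $t$ denotes the state after $t$ iterations. If the algorithm stops before time $2^H$, we repeat its last iterate up to that time. Call $t$ *good* if $\|\rho^t\|_\infty\le\beta$. Let $R(s,t)$ be the number of resets between times $s$ and $t$, and let $\varphi(h)=\min\{h^2,|h|\}$. For good $s$ and $t$, define

$$h_i(s,t)=\ln\frac{x_i^s}{x_i^t},\qquad \sigma(s,t)=\sum_i\varphi(h_i(s,t)),\qquad W(s,t)=\sum_iw_i^sh_i(s,t).$$

For all real $h$ we have $h\ge1-e^{-h}+\varphi(h)/e$. Since $w^s_i\ge e/3$, inequality (4) gives

$$\sigma(s,t)\le3W(s,t)\qquad\text{whenever }x^t\in S^s. \tag{5}$$

In particular, (5) holds for $s\le t$.

We always have $|w_i^t-w_i^s|\le\beta^2$. If $i$ is not reset between $s$ and $t$, then $|h_i(s,t)|\le1$ and $|w_i^t-w_i^s|\le3\beta|h_i(s,t)|$. Therefore

$$\sum_i(w^t_i-w^s_i)^2\le9\beta^2\sigma(s,t)+\beta^4R(s,t).$$

Also $|ph|\le p^2/(4\eta)+\eta\varphi(h)$ whenever $|p|\le\eta$. So, for any $\eta\ge\beta^2$ and any vector $h$,

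$$\sum_i|w^t_i-w^s_i|\,|h_i|\le\frac{9\beta^2\sigma(s,t)+\beta^4R(s,t)}{4\eta}+\eta\sum_i\varphi(h_i). \tag{6}$$

A *dyadic interval* is an interval $[k2^\ell,(k+1)2^\ell]\subseteq[0,2^H]$ with integers $k,\ell\ge0$. Every subinterval of $[0,2^H]$ with integer ends splits into at most $2H$ dyadic intervals. A *move* of $i$ is a time interval $[s,t]$ containing no reset of $i$, with $|\rho^t_i-\rho^s_i|\ge\theta$.

**Lemma 3** *Suppose that all times in $[s,t]$ are good, and that $[s,t]$ contains $k$ moves, where moves of the same index do not overlap. Then*

$$k\le\frac{8H}{\theta^2}\sum_I\sigma(I),$$

*where the sum is over the dyadic intervals $I\subseteq[s,t]$.*

**Proof:** Over a move of $i$ we have $|h_i|\ge\theta/2$. Split the move into at most $2H$ dyadic intervals. If $|h_i|>1$ on one of them, it contributes at least 1 to the sum. Otherwise they contribute at least $\theta^2/(8H)$ by the Cauchy–Schwarz inequality. No pair $(i,I)$ is used twice. ■

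**Lemma 4** *All times $t\le2^H$ are good.*

**Proof:** Suppose that $J\le2^H$ is the first time with $\|\rho^J\|_\infty>(2H+7)\theta$. By Lemma 2, all times up to $J$ are good. For $0\le\ell\le H$, let $t_\ell$ be the last time before $J$ with $\|\rho\|_\infty\le(5+2\ell)\theta$. By Lemma 2, all iterations between $t_0$ and $J$ are resets, so $S$ is constant there.

Let $t_0\le s\le t\le J$. We apply (5) in both directions, and then (6) with $\eta=1/3$:

$$\tfrac23\sigma(s,t)\le\sum_i(w^s_i-w^t_i)h_i(s,t)\le\Big(\tfrac{27}4\beta^2+\tfrac13\Big)\sigma(s,t)+\tfrac34\beta^4(t-s).$$

Thus $\sigma(s,t)\le3\beta^4(t-s)$. There are $H+1\le2H$ lengths of dyadic intervals. By Lemma 3, a family of moves in $[s,J]$ as in that lemma has size at most

$$48H^2\beta^4\theta^{-2}(J-s)\le(J-s)/2.$$

Let $\ell\ge1$, and consider the reset of an index $i$ made at a time $t$ with $t_\ell<t<J$. The choice in Step 1 gives $|\rho_i^t|>(4+2\ell)\theta$. Let $s$ be the later of $t_{\ell-1}$ and the time just after the previous reset of $i$, if there is one. Then $|\rho^s_i|\le(3+2\ell)\theta$, so $[s,t]$ is a move. These moves do not overlap for the same index. Hence

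$$J-t_\ell-1\le(J-t_{\ell-1})/2 .$$

It follows that $J-t_H-2\le2^{-H}(J-t_0-2)<1$, and so $J-t_H\le2$. Lemma 2 now gives $\|\rho^J\|_\infty\le(2H+7)\theta$, a contradiction. ■

**Lemma 5** *The algorithm stops within $122H^2n\Lambda/\theta^2$ iterations. The sum of $\sigma(I)$ over all dyadic intervals is at most $12Hn\Lambda$.*

**Proof:** We first bound the entries of $x$. They are positive by Lemma 4, so they are at most $\Gamma$. In Phase 1 we have $x^\circ\in S$, and Lemma 1 gives $x_i\ge\varepsilon/(2n)$. After an advance in Phase 2, each unfixed variable has $x_i\ge(1-5\theta)\varepsilon/2\ge\varepsilon/3$. That point stays in $S$ during the following resets, so Lemma 1 gives $x_i\ge\varepsilon/(6n)$ there. Fixed variables do not change. Consequently $|h_i(s,t)|\le\Lambda$ always, and $W(0,2^H)\le n\Lambda$.

If $[s,t]$ is a dyadic interval of length at least 2 with midpoint $k$, then

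$$W(s,k)+W(k,t)=W(s,t)+\sum_i(w^k_i-w^s_i)h_i(k,t).$$

Let $E$ be the sum of $\sum_i|w^k_i-w^s_i||h_i(k,t)|$ over all such intervals, and put $T=n\Lambda+E$. By repeated halving, the values $W(I)$ for the dyadic intervals of any one length sum to at most $T$. So (5) gives

$$\sum_{|I|=2^\ell}\sigma(I)\le3T\qquad(0\le\ell\le H). \tag{7}$$

Each reset of $i$ ends a move that starts at time 0 or just after the previous reset of $i$. By Lemma 3 and (7), the number $R$ of resets up to time $2^H$ satisfies

$$R\le48H^2T/\theta^2. \tag{8}$$

Now apply (6) to each term of $E$, with $\eta=1/(12H)$. Since $9\beta^2/(4\eta)\le\eta$, the term for $[s,t]$ is at most

$$\eta\,\big(\sigma(s,k)+\sigma(k,t)\big)+3H\beta^4R(s,k).$$

Summing over the $H$ lengths and using (7) and (8), we get

$$E\le\frac T4+3H^2\beta^4R\le\frac T4+\frac{144H^4\beta^4}{\theta^2}\,T=\frac T2.$$

Therefore $T\le2n\Lambda$. With (7), this proves the second claim.

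Every advance, except possibly the last one of Phase 1, has $\sigma(t,t+1)\ge\theta^2/4$. By (7) there are at most $12T/\theta^2+1$ advances. Together with (8), at most $122H^2n\Lambda/\theta^2$ iterations occur up to time $2^H$. By (3), the algorithm has stopped before that time. ■

## 4 The cost of an iteration

We use two known tools.

*Dynamic matrix inverse.* Suppose that a matrix of order $k$ stays nonsingular while its entries are changed one at a time. After $O(k^{2.38})$ preprocessing, each change and each query for an entry of the inverse can be handled in $O(k^{1.407})$ operations [5]. Alternatively, a change can be handled in $O(k^{1.529})$ operations and a query in $O(k^{0.529})$ operations ([19], with the exponents given in [5]). Both structures are deterministic.

*Sketches.* For $k\le n$ there is a random matrix $\Phi_k$, with $\tilde O(k)$ rows, having the following property. For each fixed $q\ne0$, one can compute from $\Phi_kq$, in $\tilde O(k)$ operations, a list that with high probability contains every $i$ with $q_i^2\ge\|q\|^2/k$.

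This is the sketch of [6] with bit tests. Hash the coordinates, with random signs, into $16k\lceil\log_2n\rceil$ buckets. For each bucket and each bit of the index, record the two sums over indices having that bit 0 and 1. Decode the bit by comparing their absolute values. By Chebyshev's inequality, each required index is recovered with probability at least $3/4$, and the construction is repeated independently.

In addition, $\tilde O(1)$ random sign rows estimate $\|q\|^2$ within a factor of 2 with high probability [1]. We use these sketches on dyadic time intervals, as is done in fast interior-point methods such as [3].

**Theorem 1** *Suppose that (1) is boxed and has a feasible solution with all entries at least $\varepsilon$. Then the algorithm can be carried out in $\tilde O(n^{2.53}\Lambda)$ operations deterministically, and in $\tilde O(n^{2.41}\Lambda)$ operations with high probability.*

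**Proof:** Write the affine space of the current phase, before any fixing, as $Cu=d$ with independent rows. Let $\bar f$ be the gradient of $f$, and let $\Phi$ be any fixed matrix with $\tilde O(n)$ rows. The point $u=x(\lambda)$ is determined by the square system

$$\begin{aligned}
&u_i-a_i\rho_i-a_i\zeta=0, &&(\rho_i-\zeta)/a_i+\mu\bar f_i+(C^Ty)_i+\pi_i=0\quad(1\le i\le n),\\
&Cu-\zeta d=0, &&\pi_i=0\ \ (i\notin F),\qquad x_i\zeta-u_i=0\ \ (i\in F),\\
&o-\Phi\rho=0, &&o_0-\bar f^Tu=0,\qquad \zeta=1,\qquad \mu=\lambda
\end{aligned}$$

in the unknowns $u,\rho,y,\pi,o,o_0,\zeta,\mu$. If a fixing equation is implied by the earlier equations of $L$, we keep $\pi_i=0$ in its place. The system is then nonsingular, because $Q$ is strictly convex.

Each unknown is an affine function of $\lambda$, and its two coefficients are entries of the inverse matrix. The value of $\lambda$ corresponding to $S$ is found from $o_0$. So $O(1)$ queries give any entry of $x$, $\rho$, $\Phi\rho$, $p$ or $\Phi p$, where $p=d\rho/d\lambda$. They also give $\|p\|^2=-do_0/d\lambda$, which vanishes exactly when $f$ is constant on $L$.

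A reset changes $O(1)$ entries. The intermediate matrices are nonsingular, since they still correspond to positive diagonal Hessians. To fix $i$, first change $\pi_i=0$ into $\pi_i+x_i\zeta-u_i=0$, which adds a convex quadratic term, and then delete $\pi_i$ from this equation. The deletion would make the matrix singular exactly when the fixing equation is implied. One query detects this by the Sherman–Morrison formula, and in that case we restore the row. The structure is rebuilt once, at the change of phase.

For the deterministic bound, take $\Phi$ empty and query all of $\rho$ and $p$ in each iteration. Lemma 5 gives the result.

For the randomized bound, let $\Phi$ consist of the norm sketch, the sketches $\Phi_k$ for powers of two $k\le n$, and the identity matrix. We keep estimates $\bar\rho$, initially zero, by the following rule. At the end of each dyadic interval $[s,t]$, set $\bar\rho_i=\rho^t_i$ for exactly those $i$ with

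$$|\rho^t_i-\rho^s_i|\ge\theta/(4H). \tag{9}$$

The time since the last update of $\bar\rho_i$ splits into at most $2H$ dyadic intervals, none of which satisfies (9). So $\|\bar\rho-\rho\|_\infty\le\theta/2$. The least index maximizing $|\bar\rho_i|$ is therefore a valid choice in Step 1, and it is kept in a heap.

To have access to time $s$, we keep $H+1$ extra copies of the inverse structure and bring the $\ell$-th up to date only at multiples of $2^\ell$. For $q=\rho^t-\rho^s$, we estimate $\|q\|^2$, decode a sketch of sufficient size, and check each listed index exactly. This finds the indices in (9) with $\tilde O(1+\|q\|^2)$ queries. We have

$$\|q\|^2\le2\sigma(s,t)+4\beta^2R(s,t).$$

By Lemma 5, the total over all dyadic intervals is $\tilde O(n\Lambda)$ queries.

An advance needs $\|p\|_\infty$. We double $k$ until the list for $p$ contains an index with $p_i^2\ge\|p\|^2/k$. That list also contains the index of the largest $|p_i|$. This takes $\tilde O(\|p\|^2/\|p\|_\infty^2)$ queries. For an advance of full length, the ratio is at most $2\sigma(t,t+1)/\theta^2$. For the one possible short advance, it is at most $n$. Again the total is $\tilde O(n\Lambda)$.

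The rules above define a sequence of iterates that does not depend on $\Phi$. Hence a union bound shows that all uses of the sketches succeed with high probability. There are $\tilde O(n\Lambda)$ changes and queries, each costing $\tilde O(n^{1.407})$ operations. ■

## 5 Feasibility and an optimal solution

We now turn the output into an exact solution. Let $B$ be the set of indices that are positive in some optimal solution of (1), and let $\bar B$ be its complement. Consider two conditions, with $\delta>0$ and $K\ge1$.

**(G)** Each $i\in B$ has $x_i^*\ge\delta$ in some optimal solution $x^*$.

**(P)** For every feasible $x$, optimal $x^*$ and $F\subseteq\bar B$, there are feasible $u$ and $u'$ with

$$u_F=x_F,\quad c^Tu\le c^Tx,\quad u'_F=0,\quad \max\{\|u-x^*\|_\infty,\|u'-x\|_\infty\}\le K\|x_F\|_1.$$

**Lemma 6** *Suppose that a boxed problem satisfies (G) and (P), and has a feasible solution with all entries at least $\varepsilon=\delta/(8Kn^3)$. Let $x$ be the output of the algorithm. Then $B=\{i\mid x_i>\delta/(4n)\}$. The orthogonal projection of $x$ onto $\{u\mid Au=b,\ u_{\bar B}=0\}$ is an optimal solution with support $B$.*

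**Proof:** We show by induction that $F\subseteq\bar B$. Consider Step 2 in Phase 2, just before $F$ is enlarged. We have $K\|x_F\|_1\le\delta/(8n^2)$. For $i\in B$, take $x^*$ from (G) and $u$ from (P). Then $u\in S$, and Lemma 1 gives

$$x_i\ge\frac{u_i}{2n}\ge\frac{7\delta}{16n}>\frac{\delta}{4n}>\varepsilon .$$

So $i$ is not fixed. The same inequality holds for the output.

When the algorithm stops, $c$ is orthogonal to every vector of $\ker A$ that vanishes on $F$. Hence every feasible point vanishing on $F$ is optimal. In particular the point $u'$ of (P) is optimal, so $u'_{\bar B}=0$. It follows that $x_i\le\delta/(8n^2)$ for $i\in\bar B$. The projection moves $x$ by at most $\|x-u'\|<\delta/(4n)$, so it is positive on $B$. It is thus feasible and vanishes on $F$. ■

**Theorem 2** *Let $A,b,c$ be real. Suppose that the feasible region of (1) is bounded and contains a positive point, and that all positive entries of its vertices lie in a known interval $[\delta,\gamma]$. Then an optimal solution can be found in $\tilde O(n^{2.41}\log(n\gamma/\delta))$ operations with high probability, and in $\tilde O(n^{2.53}\log(n\gamma/\delta))$ operations deterministically.*

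**Proof:** Add the equations $x_i+x_{i'}=2\gamma$. The positive entries of the vertices now lie in $[\delta,2\gamma]$, so (G) holds. For each original variable choose a vertex at which it is positive. The average of these vertices has all entries at least $\delta/n$.

We verify (P) with $K=2\gamma/\delta$. Write $x=(1-\lambda)u'+\lambda u''$, where $u'$ is a convex combination of vertices that vanish on $F$, and $\lambda$ is the total weight of the other vertices. Then $\lambda\le\|x_F\|_1/\delta$. The points $u'$ and $u=(1-\lambda)x^*+\lambda u''$ satisfy (P). Now apply Theorem 1 and Lemma 6. ■

**Corollary 1** *Consider a Markov dec problem with $m$ states, $n$ state–action pairs, real costs and transition probabilities, and discount factor $\alpha<1$. An optimal policy can be found in $\tilde O(n^{2.41}\log\frac n{1-\alpha})$ operations with high probability.*

**Proof:** Use the standard LP formulation with right-hand side $(1,\dots,1)^T$. Its vertices correspond to policies, and their positive entries lie in $[1,m/(1-\alpha)]$ [22]. The feasible region is bounded, and choosing actions uniformly at random gives a positive point in it. Apply Theorem 2, and choose in each state an action from the support of the solution. This policy is optimal by complementarity. ■

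Next we treat matrices of bounded imbalance. We use the following standard facts [11]. If $A$ has imbalance at most $\kappa\ge1$, then:

- every entry of $A_J^{-1}A$, for any basis $J$, is at most $\kappa$ in absolute value;
- every column submatrix, and every matrix whose rows span $\ker A$, has imbalance at most $\kappa$;
- every vector of $\ker A$ is a sum of elementary vectors that conform to it in sign.

We obtain (G) by a random perturbation, using the threshold argument of Mulmuley, Vazirani and Vazirani [17].

**Lemma 7** *Let $A$ have imbalance at most $\kappa$, let $c$ be real, and let $d\ge0$. In $\tilde O(n^{2.41}\log(n\kappa(1+\|d\|_1)))$ expected operations, we can either decide that (2) is infeasible, or find $r\in\{1,\dots,4n\}^n$ and an optimal solution of (2) for $b=A(d+r)$.*

**Proof:** Draw $r,r'$ independently and uniformly from $\{1,\dots,4n\}^n$. Let $G=\kappa(\|d\|_1+4n^2)$, and consider the boxed problem

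$$\min\ c^Tx\quad\text{subject to}\quad Ax=A(d+r),\quad x+x'=d+r+G\mathbf 1+r',\quad x,x'\ge0. \tag{10}$$

Its matrix has imbalance at most $\kappa$. The feasible point $(d+r,\,G\mathbf 1+r')$ has all entries at least 1. In the next three paragraphs, $x$, $z$ and $r$ denote vectors of length $2n$ belonging to (10).

Condition (P) holds with $K=\kappa$. Indeed, write $x-x^*$ as a conformal sum of elementary vectors. Each of them has nonnegative cost, since it can be added to $x^*$ without losing feasibility. Let $q$ be the sum of those whose support meets $F$. Then $q_F=x_F$ and $\|q\|_\infty\le\kappa\|x_F\|_1$. Take $u=x^*+q$ and $u'=x-q$.

Call $i$ *bad* if some optimal dual solution has $z_i=0$ while all optimal primal solutions have $x_i<1$. Suppose that $i$ is bad, and increase $r_i$ by a positive integer. Increasing $x_i$ by the same amount preserves feasibility and complementarity with that $z$. So $i$ is no longer bad. Thus, when the other entries of $r$ are fixed, at most one value of $r_i$ is bad. With probability at least $1/2$, no index is bad.

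In that event, (G) holds with $\delta=1$, and every optimal dual solution has $z_B=0$ and $z_{\bar B}>0$. The dual equations together with $z_B=0$ then determine $z$ uniquely. Otherwise we could move from an optimal $z$, within their solution set, until an entry of $z_{\bar B}$ reached zero. So Lemma 6 and one linear system give an optimal primal–dual pair for (10). We check feasibility and complementarity, and repeat the trial if it fails or exceeds its time bound. The expected number of trials is $O(1)$.

Let $z'$ be the part of the dual slack belonging to $x'$. If $z'=0$, we have an optimal pair for the problem without the box. Every vertex of that problem differs from $d+r$ by at most $G$ in each entry, so it is feasible in (10) with $x'>0$. Hence, if $z'\ne0$, no such vertex is optimal. The problem without the box is then unbounded, and (2) is infeasible. ■

**Theorem 3** *Let $A$ be a real matrix with imbalance at most a known $\kappa$, and let $b,c$ be real. The following tasks can be done by randomized algorithms whose answers are always correct.*

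*(a) Find a solution of $Ax=b,\ x\ge0$, or decide that none exists, in $\tilde O(n^{2.41}\log(n\kappa))$ expected operations.*

*(b) Suppose that the nonzero entries of all basic solutions $x$ of (1), feasible or not, have absolute values in a known interval $[\delta,\gamma]$. Alternatively, suppose that this holds for the slack vectors $z$ of all basic solutions of (2). Find optimal solutions of (1) and (2), or decide that (1) is infeasible or that it is unbounded, in $\tilde O(n^{2.41}\log(n\kappa\gamma/\delta))$ expected operations.*

**Proof:** Let the rows of $A'$ form a basis of $\ker A$, and let $A\hat x=b$. Then (2) is equivalent to the standard form problem

$$\min\ \hat x^Tz\quad\text{subject to}\quad A'z=A'c,\ z\ge0. \tag{11}$$

The feasible dual slack vectors of (11) are exactly the feasible solutions of (1).

For (a), apply Lemma 7 to the matrix $A'$, the cost vector $\hat x$, and $d=0$. It either reports that (1) is infeasible or returns a feasible point $\bar x$. This point minimizes $r^Tx$ over the feasible region, for some $r\in\{1,\dots,4n\}^n$.

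For (b), assume first the condition on the basic solutions of (1). Apply (a). Comparing $\bar x$ with a vertex gives $\|\bar x\|_1\le4n^2\gamma$. Put $M=5n^2\kappa/\delta$, and apply Lemma 7 to $A$, $c$ and $d=M\bar x$. If (2) is infeasible, then (1) is unbounded. Otherwise we obtain $(y,z)$ that is optimal for a right-hand side $Mb+Ar$.

Let $J$ be an optimal basis for this right-hand side. Its basic variables are

$$MA_J^{-1}b+A_J^{-1}Ar\ge0 .$$

The entries of the second term are at most $4n^2\kappa<M\delta$ in absolute value. So every nonzero entry of $A_J^{-1}b$ is positive, and the corresponding entry of the sum is positive too. The basic solution of (1) for $J$ is therefore feasible and complementary to $z$. Hence $(y,z)$ is optimal for (2). Applying (a) to the columns with $z_i=0$, after dropping dependent rows, gives an optimal $x$.

Under the condition on (2), apply the same argument to (11). If (11) has no optimal solution, then (a) decides whether (1) is infeasible or unbounded. ■

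**Corollary 2** *Let $A$ be integral with subdeterminants at most a known $\Delta$ in absolute value. Let one of $b,c$ be integral with entries at most $U\ge1$ in absolute value, and let the other be real. Then (1) and (2) can be solved in $\tilde O(n^{2.41}\log(n\Delta U))$ expected operations.*

**Proof:** By Cramer's rule, Theorem 3(b) applies with $\kappa=\Delta$, $\delta=1/\Delta$ and $\gamma=n\Delta U$. ■

## 6 Concluding remarks

Corollary 2 applies to the scheme of [16] in two ways. It solves each rounded-cost problem of that scheme in subcubic time when $\Delta$ is polynomially bounded, with no nondegeneracy assumption. If in addition $b$ is integral and polynomially bounded, it replaces the whole sequence of rounds within the same bound.

The results have several limits.

- We have not obtained a subcubic bound for totally unimodular problems in which both $b$ and $c$ are arbitrary. Lemma 5 needs a bounded logarithmic range for the variables on one side, and such problems need not have one.
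- The algorithm is not a simplex method, and its constants and logarithmic factors are large.
- The bounds do not improve when $m$ is much smaller than $n$. In that range, combining [8] with the solver of [3] can be faster.
- We count arithmetic operations only, and have not analyzed the bit complexity of the implementation.

## References

[1] N. Alon, Y. Matias and M. Szegedy, The space complexity of approximating the frequency moments, *J. Comput. Syst. Sci.*, 58, 137–147 (1999)

[2] J. van den Brand, A deterministic linear program solver in current matrix multiplication time, *SODA* (2020)

[3] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song and D. Wang, Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances, *STOC* (2021)

[4] J. van den Brand, Y. P. Liu and A. Sidford, Dynamic maxflow via dynamic interior point methods, *STOC* (2023)

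[5] J. van den Brand, D. Nanongkai and T. Saranurak, Dynamic matrix inverse: improved algorithms and matching conditional lower bounds, *FOCS* (2019)

[6] M. Charikar, K. Chen and M. Farach-Colton, Finding frequent items in data streams, *Theoret. Comput. Sci.*, 312, 3–15 (2004)

[7] S. Chubanov, A polynomial algorithm for linear optimization which is strongly polynomial under certain conditions on optimal solutions, *Optimization Online* (2015)

[8] D. Dadush, B. Natura and L. A. Végh, Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers, *FOCS* (2020), arXiv:2009.04942

[9] D. Dadush, J. B. Orlin, A. Sidford and L. A. Végh, From incremental transitive cover to strongly polynomial maximum flow, arXiv:2510.20368 (2025)

[10] D. Dadush, L. A. Végh and G. Zambelli, On finding exact solutions of linear programs in the oracle model, arXiv:2606.11820 (2026)

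[11] F. Ekbatani, B. Natura and L. A. Végh, Circuit imbalance measures and linear programming, arXiv:2108.03616 (2021)

[12] I. M. Hair, G. Z. Li, J. Li and J. Zhang, Bellman-Ford in almost-linear time, arXiv:2607.19346 (2026)

[13] H. Jiang, Minimizing convex functions with integral minimizers, *SODA* (2021)

[14] N. Karmarkar, A new polynomial-time algorithm for linear programming, *Combinatorica*, 4, 373–395 (1984)

[15] T. Kitahara and S. Mizuno, A bound for the number of different basic solutions generated by the simplex method, *Math. Program.*, 137, 579–586 (2013)

[16] S. Mizuno, A strongly polynomial simplex method for totally unimodular LP, Technical Report 2014-3, Tokyo Institute of Technology (2014)

[17] K. Mulmuley, U. V. Vazirani and V. V. Vazirani, Matching is as easy as matrix inversion, *Combinatorica*, 7, 105–113 (1987)

[18] J. Renegar, A polynomial-time algorithm, based on Newton's method, for linear programming, *Math. Program.*, 40, 59–93 (1988)

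[19] P. Sankowski, Dynamic transitive closure via dynamic matrix inverse, *FOCS* (2004)

[20] É. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, *Oper. Res.*, 34, 250–256 (1986)

[21] Y. Ye, A new complexity result on solving the Markov decision problem, *Math. Oper. Res.*, 30, 733–749 (2005)

[22] Y. Ye, The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate, *Math. Oper. Res.*, 36, 593–603 (2011)

[23] Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390 (2026)
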